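# Bi-Lipschitz Monotone Set Functions: Characterizations and Optimal Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate set containment is often tested by embedding two multisets and measuring how badly $F(S)\le F(T)$ fails. Sarangi, Sverdlov, Dym and De gave a monotone model whose expected violation lies between constant multiples of $d_{as}^2$ and $d_{as}$, where $d_{as}$ is their asymmetric containment distance. We ask on which ground sets the violation can be *proportional* to $d_{as}$.

For every compact ground set, we show that the best distortion equals, up to a factor of 256, the distortion of approximating the ground set by random dominating ultrametrics. Sum pooling is therefore optimal among all monotone architectures, up to that factor. For doubling ground sets, multisets of size two already determine the order of the distortion. A subset of $\mathbb R^d$ has finite distortion exactly when it does not approximate line segments arbitrarily well. Finally, on subsets of $\mathbb R^d$ that contain a rectifiable curve, a lower bound $\omega(d_{as})$ is attainable exactly when $\int_0^1\omega(t)t^{-2}\,dt<\infty$. In particular, the exponent 2 can be lowered to any number above 1, and no architecture reaches 1.

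## 1 Introduction

A containment query asks whether a multiset $S$ occurs inside a multiset $T$, where both take their elements from a ground set $V$. Sarangi et al. [1] call a multiset-to-vector function $F$ *monotone and separating* (MAS) if $S\subseteq T$ is equivalent to the coordinatewise inequality $F(S)\le F(T)$. They show that such functions do not exist on infinite ground sets. They then turn to *weakly MAS* functions $F(S,w)$, which are monotone for every parameter $w$ and separate each non-contained pair for some $w$.

**Bi-Lipschitz MAS functions.** When $V$ is a metric space, they measure non-containment by $d_{as}(S,T)$, the least cost of moving $S$ into $T$. Its counterpart after embedding is the expected violation
$$G_F(S,T)=\mathbb E_w\,[F(S,w)-F(T,w)]_+ .$$
We call a monotone $F$ *bi-Lipschitz MAS* if $G_F$ and $d_{as}$ agree up to constant factors.

**Motivation.** In retrieval, the violation is used to rank candidates $T$ for a noisy query $S$. For the MASNet model of [1], the guarantee is $d_{as}^2\lesssim G_F\lesssim d_{as}$. This allows a candidate at distance $\sqrt\varepsilon$ to outrank one at distance $\varepsilon$. With a bi-Lipschitz MAS function, the top candidate is always within a constant factor of the best.

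**Related works.** Stability in expectation was introduced by Davidson and Dym [2]. For $d_{as}$, the exponent 2 of [1] is the best we know of for a monotone, upper Lipschitz model on a Euclidean domain.

Much more is known about the symmetric Earth Mover Distance (EMD). For multisets of bounded size in $\mathbb R^d$, sorting gives bi-Lipschitz embeddings [3, 4]. For unbounded size, random trees [5, 6] give embeddings into $L_1$ [7, 8], and multiscale histograms also handle partial matchings [9]. Lower bounds have been proved for particular ground sets, such as cubes and grids [10–13]. These bounds concern large multisets and do not apply to the line. We know of no earlier result showing that random trees are optimal on *every* ground set, for either distance. Appendix A lists the ideas we borrow.

**Summary of our goal.** We address three questions. **(1)** Which ground sets admit bi-Lipschitz MAS functions, and with what distortion? **(2)** Can a richer architecture improve on sum pooling? **(3)** When no such function exists, what is the strongest stability guarantee that remains?

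### 1.1 Main Results

**Characterization for arbitrary ground sets.** Every monotone function of distortion $D$ can be rounded to a random ultrametric of distortion $256D$. Conversely, a random ultrametric gives a sum-pooling model with no loss (Theorem 5).

**Small multisets.** On doubling ground sets, the distortion for every size bound $k\ge2$ is comparable to one explicit geometric quantity (Theorem 8). In $\mathbb R^d$ this gives a simple criterion for existence (Corollary 9).

**Optimal stability.** On balls, cubes and spheres we determine all attainable moduli of separation. Each is attained by the one-layer MASNet once the distribution of its width parameter is changed (Theorem 10).

## 2 Existential characterization of bi-Lipschitz MAS functions

**Notation.** The ground set $V$ is a compact metric space with at least two points, and $|xy|$ is the distance from $x$ to $y$. We write $\mathcal P_{\le k}(V)$ for the multisets of size at most $k$, where $k=\infty$ allows all finite multisets. For $S=\{x_1,\dots,x_a\}$ and $T=\{y_1,\dots,y_b\}$ with $a\le b$,
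$$d_{as}(S,T)=\min_{\pi:[a]\to[b]\text{ injective}}\ \sum_{i=1}^a|x_i\,y_{\pi(i)}| .$$
All statements about $d_{as}(S,T)$ assume $|S|\le|T|$. The other pairs can be separated by appending the cardinality as a coordinate.

A parametric set function is a map $F:\mathcal P_{\le k}(V)\times\mathcal W\to\mathbb R$, where $\mathcal W$ is a probability space and each $F(S,\cdot)$ is integrable. It is *monotone* if $S\subseteq T$ implies $F(S,w)\le F(T,w)$ for all $w$. Vector outputs with the $\ell_1$ norm are covered by making the coordinate index part of $w$. A $\sigma$-finite parameter space is covered by dividing $F$ by a positive probability density.

**Definition 1 (Distortion).** A monotone $F$ has *distortion $D$* if
$$d_{as}(S,T)\le G_F(S,T)\le D\,d_{as}(S,T)\qquad\text{whenever }|S|\le|T|\le k. \tag{1}$$
We write $c_k(V)$ for the infimum of such $D$ over all $F$. We call $F$ *upper Lipschitz* if the second inequality holds for some $D$.

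A monotone function that is Lipschitz in expectation in the sense of [1] is upper Lipschitz. Indeed, $G_F(S,T)\le G_F(S,T')$ for the closest $T'\subseteq T$ of size $|S|$. Up to scaling, the first inequality in (1) is lower Hölder separability with exponent 1.

**Proofs.** Arguments that are only sketched in the main text are given in full in Appendix B.

### 2.1 Prologue: Relation to the symmetric distance

For multisets of equal size on the line, sorting embeds EMD isometrically into $\ell_1$. The asymmetric distance behaves differently, even for multisets of size two. Put
$$\delta(x,y)=\mathbb E_w\,|F(\{x\},w)-F(\{y\},w)| .$$
This is a pseudometric, and the upper bound in (1) gives $\delta(x,y)\le2D|xy|$.

**Lemma 2 (Three-point inequality).** *If $F$ is monotone and $k\ge2$, then*
$$\delta(y,x)+\delta(x,z)\ge\delta(y,z)+2\,G_F(\{x\},\{y,z\}).$$

*Proof.* Real numbers satisfy $|\alpha-\beta|+|\alpha-\gamma|\ge|\beta-\gamma|+2[\alpha-\max(\beta,\gamma)]_+$. Apply this to the values of $F$ at $\{x\},\{y\},\{z\}$. Monotonicity gives $\max(\beta,\gamma)\le F(\{y,z\},w)$. Now take expectations. ∎

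**Example 3.** Let $V=\{0,1,\dots,2^J\}$ and $k=2$, and let $F$ have distortion $D$. Let $L_j$ be the $\delta$-length of the path through the multiples of $2^j$. Passing from $L_{j+1}$ to $L_j$ inserts $2^{J-j-1}$ midpoints, and by Lemma 2 each adds at least $2\cdot2^j$. Thus $J2^J\le L_0\le2D\,2^J$, and $c_2(V)\ge J/2$.

### 2.2 Existence: arbitrary ground set, unbounded cardinality

An *ultrametric* is a metric $\rho$ with $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$. Equivalently, it is a hierarchical clustering with a height attached to each cluster.

**Definition 4 (Ultrametric distortion).** For a finite metric space $U$, let $u(U)$ be the infimum of all $D$ for which some random ultrametric $\rho$ on $U$ satisfies
$$\rho(x,y)\ge|xy|\ \text{ almost surely},\qquad\mathbb E\,\rho(x,y)\le D|xy|\qquad(x,y\in U).$$
Let $u(V)$ be the supremum of $u(U)$ over finite $U\subseteq V$.

**Theorem 5 (Characterization of the distortion).** *For every ground set $V$,*
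$$\frac{u(V)}{256}\le c_\infty(V)\le u(V).$$
*More precisely:*

1. *For every $D>u(V)$, distortion $D$ is attained by a model $F(S,w)=\sum_{x\in S}\phi(x,w)$ with $\phi\ge0$.*
2. *Every finite $U\subseteq V$ with $|U|\le k+1$ satisfies $u(U)\le256\,c_k(V)$.*

**Proof sketch.** Part 1 adapts the histogram construction of [7–9]: count the points of $S$ in every cluster of the random hierarchy.

For part 2, the superlevel sets of $x\mapsto F(\{x\},w)$ form a weighted family of subsets of $U$. By (1), the sets that separate $x$ from $y$ have total weight at most $2D|xy|$. Querying $\{x\}$ against the complement of a ball shows that the sets of diameter at most $r$ containing $x$ have weight at least $r/2$.

At a single scale, a standard rounding turns such a family into a random partition. The difficulty is that all scales must share one budget. If a set is reused at every larger scale, each pair that it separates is charged many times. If it is used only at its own scale, other scales may be left with no weight.

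We therefore let each point carry a stock $f$ of sets from one scale to the next. At scale $r$ it discards a portion of weight about $\sqrt{r\|f\|_1}$. This is slow enough that the stock never runs out. It also shrinks the difference between two stocks by enough to pay for the rounding at that scale, so the costs telescope.

Thus no monotone architecture, whether built from sorting, attention or an outer network, improves on sum pooling by more than a universal constant when $k=\infty$. Part 2 uses the bounds in (1) only for singletons $S$. Estimating the distance from one point to a set is therefore already as hard as estimating $d_{as}$.

Fakcharoenphol, Rao and Talwar [6] proved that $u(V)=O(\log n)$ when $|V|=n$. Together with Example 3, this gives the following.

**Corollary 6 (Finite ground sets).** *For every $2\le k\le\infty$, the supremum of $c_k(V)$ over $n$-point ground sets is $\Theta(\log n)$. Equally spaced points on a line attain this order.*

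### 2.3 Existence: doubling ground set, bounded cardinality

The proof of Theorem 5 uses large targets $T$. In bounded dimension they are not needed. We say that $V$ has *doubling constant* $\lambda\ge2$ if every ball can be covered by $\lambda$ balls of half the radius.

**Definition 7 (Snowflake index).** Let $s(V)$ be the infimum of all $q\ge2$ such that, with $p=q/(q-1)$, every finite sequence $x_0,\dots,x_n$ in $V$ satisfies
$$|x_0x_n|\le4\Big(\sum_{i=1}^n|x_{i-1}x_i|^p\Big)^{1/p}. \tag{2}$$
If there is no such $q$, set $s(V)=\infty$.

Condition (2) says that the distance is within a factor 4 of the $1/p$-th power of a metric. Such a power is called a snowflake. For example, $s(\{0,\dots,n\})=\max\{2,\log_4n\}$.

**Theorem 8 (Two elements suffice).** *There is a universal constant $C$ such that, if $V$ has doubling constant $\lambda$ and $2\le k\le\infty$, then*
$$\frac{s(V)}{10}\le c_2(V)\le c_k(V)\le C\log\lambda\cdot s(V).$$
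*The first inequality holds for every ground set.*

**Proof sketch.** Given $F$ of distortion $D$, the metric $|xy|+\delta(x,y)/(2D)$ is within a factor 2 of $|xy|$. By Lemma 2, its triangle inequalities have slack of order $1/D$. An induction converts this slack into (2) with $q=10D$. Conversely, (2) yields partitions at scale $r$ that separate $x$ and $y$ with probability $O(\log\lambda)(|xy|/r)^p$. Since $p>1$, the costs of the large scales form a geometric series.

Some dependence on the dimension is necessary. For $V=\{0,1\}^d$ with the Euclidean distance, the squared distance is a metric, so $s(V)=2$. A subset of diameter at most $\sqrt d/2$ lies in a Hamming ball of radius $d/4$, and so has at most $2^{0.82d}$ points. By the edge-isoperimetric inequality, a subset $A$ spans at most $\frac12|A|\log_2|A|$ cube edges. Every dominating ultrametric therefore exceeds $\sqrt d/2$ on at least 18% of the edges. Theorem 5 now gives $c_\infty(V)=\Omega(\sqrt d)$.

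### 2.4 Existence and non-existence: Euclidean ground sets

**Corollary 9 (Geometric criterion).** *For compact $V\subset\mathbb R^d$, the following are equivalent.*

1. *There is a bi-Lipschitz MAS function on $\mathcal P_{\le2}(V)$.*
2. *There is a sum-pooling bi-Lipschitz MAS function on all finite multisets of $V$.*
3. *For some $\varepsilon>0$, every segment $[x,y]$ with $x,y\in V$ contains a point at distance at least $\varepsilon|xy|$ from $V$.*

The criterion does not depend on how large $V$ is. The middle-thirds Cantor set satisfies it with $\varepsilon=1/6$. The countable set $\{0\}\cup\{1/n:n\ge1\}$ fails it, as the segments $[1/(2n),1/n]$ show.

**Summary.** Table 1 collects the results of this section.

| Ground set | $2\le k<\infty$ | $k=\infty$ |
|---|---|---|
| Arbitrary | $s/10\le c_k\le u$ | $u/256\le c_\infty\le u$ |
| Fixed doubling constant | $\Theta(s)$ | $\Theta(s)$ |
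| $n$ points, worst case | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Subset of $\mathbb R^d$ containing a segment | $\infty$ | $\infty$ |

*Table 1: The least distortion $c_k(V)$, in terms of $u=u(V)$ and $s=s(V)$.*

## 3 Relaxations: the optimal stability of MASNet

The most common ground sets admit no bi-Lipschitz MAS function. We therefore keep monotonicity and the upper Lipschitz bound, and weaken the lower bound. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We call $F$ *$\omega$-separable* if $G_F\ge\kappa\,\omega(d_{as})$ for some $\kappa>0$.

Following [1], a *hat activation* is a continuous, nonnegative, compactly supported function $\sigma\not\equiv0$ on $\mathbb R$. The one-layer MASNet is
$$F(S;a,b,c)=\sum_{x\in S}\sigma\Big(\frac{a^\top x+b}{c}\Big). \tag{3}$$
We draw $a$ uniformly from the unit sphere, $b$ uniformly from an interval $[-M,M]$, and $c$ from a distribution on $(0,1]$, all independently.

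**Theorem 10 (All attainable moduli).** *Let $V\subset\mathbb R^d$ be compact and contain a nonconstant rectifiable curve. Let $2\le k<\infty$, and let $\sigma$ be a Lipschitz hat activation. For a modulus $\omega$, the following are equivalent.*

1. *Some monotone, upper Lipschitz function on $\mathcal P_{\le k}(V)$ is $\omega$-separable.*
2. *$\int_0^1\omega(t)\,t^{-2}\,dt<\infty$.*
3. *For some $M$ and some distribution of $c$, the model (3) is upper Lipschitz and $\omega$-separable.*

*The implication from 2 to 3 holds for every compact $V\subset\mathbb R^d$.*

**Proof sketch.** Necessity follows by running Example 3 along the curve. For sufficiency, the expected Lipschitz constant of a randomly shifted hat does not depend on its width. A hat of width about $t$ contributes an expected violation of order $t$ to pairs at distance about $t$. The widths near $t$ thus need probability about $\omega(t)/t$. Condition 2 says that these probabilities have a finite sum over dyadic scales.

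For small $t$, the modulus $t/\log^{1+\varepsilon}(1/t)$ is therefore attainable, while $t/\log(1/t)$ is not. Power moduli need only a small change to the sampling of the widths.

**Corollary 11 (Probability bounds on separation).** *Let $V\subset\mathbb R^d$ be compact, $k<\infty$ and $\varepsilon>0$. Let $\sigma$ be a Lipschitz hat activation, and take $c=\xi^{1/\varepsilon}$ with $\xi$ uniform on $(0,1]$. For suitable $M$, the model (3) is lower Hölder separable with exponent $1+\varepsilon$. With $m$ independent coordinates,*
$$\mathbb P\big(F(S)\le F(T)\big)\le\big(1-C\,d_{as}(S,T)^{1+\varepsilon}\big)^m ,$$
*where $C>0$ does not depend on $S$, $T$ or $m$.*

The case $\varepsilon=1$ gives uniform widths and recovers the exponent 2 of [1].

## 4 Conclusion and Future Work

A monotone embedding can measure approximate containment exactly as well as a random hierarchy can approximate the ground set, up to a constant factor. On the usual Euclidean domains this rules out a linear guarantee, and MASNet attains every guarantee that remains possible. A natural next question is whether $c_k(V)$ is bounded in terms of $k$ and $c_2(V)$ alone, with no doubling assumption.

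## 5 Limitations

- The constructions are analyzed in expectation over the parameters. We do not study training and report no experiments. The lower bounds do apply to trained monotone models, since a fixed vector-valued function is a special case of our setting.
- We treat the first moment of the violation, as in [1], and not higher moments.
- The constant 256 is not optimized. The constants in Theorem 10 depend on $k$, $d$, $V$, $\sigma$ and $\omega$.

## References

[1] S. Sarangi, Y. Sverdlov, N. Dym, A. De. Monotone and separable set functions: characterizations and neural models. NeurIPS, 2025. arXiv:2510.23634.

[2] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.

[3] R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. Preprint, 2022.

[4] T. Amir, N. Dym. Fourier sliced-Wasserstein embedding for multisets and measures. ICLR, 2025.

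[5] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.

[6] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. 69, 2004.

[7] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

[8] P. Indyk, N. Thaper. Fast image retrieval via embeddings. Workshop on Statistical and Computational Theories of Vision, 2003.

[9] K. Grauman, T. Darrell. The pyramid match kernel: discriminative classification with sets of image features. ICCV, 2005.

[10] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Math. Ann. 334, 2006.

[11] A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. SIAM J. Comput. 37, 2007.

[12] C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

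[13] C. Gartland, M. Ostrovskii, Y. Rabani, R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

[14] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49, 2002.

[15] A. Gupta, R. Krauthgamer, J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS, 2003.

[16] C. Gartland. Hyperbolic metric spaces and stochastic embeddings. Preprint, 2024.

[17] J. T. Tyson, J.-M. Wu. Characterizations of snowflake metric spaces. Ann. Acad. Sci. Fenn. Math. 30, 2005.

[18] E. Durand-Cartagena, J. T. Tyson. Metric spaces with small rough angles and the rectifiability of rough self-contracted curves. Preprint, 2025.

# Appendix

## A Further discussion of related work

Part 1 of Theorem 5 is the tree embedding of EMD [7, 8], applied to partial matchings as in the pyramid match [9]. The single-scale rounding in Lemma 13 is due to Kleinberg and Tardos [14]. The new part of Theorem 5 is the converse: extracting a family of sets from an arbitrary monotone function, and sharing it among all scales with constant loss.

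Random partitions of doubling spaces go back to Gupta, Krauthgamer and Lee [15]. Gartland [16] proved that snowflakes of compact spaces of finite Nagata dimension embed stochastically into ultrametrics. The upper bound in Theorem 8 rests on a quantitative form of this for doubling spaces.

Tyson and Wu [17] related snowflakes to uniform non-convexity, and [18] relates them to triangle inequalities with slack. Lemma 15 and the geometric step in Corollary 9 follow those ideas, and we reprove them with the constants we need. What we add is that monotonicity forces this slack, at a rate that matches the upper bound.

The model (3), the distance $d_{as}$, and the passage from expected violation to separation probability come from [1].

## B Proofs of the technical results

### B.1 Proof of Theorem 5, part 1

For an ultrametric $\rho$, let $\Pi_r$ be the partition into classes of the equivalence relation $\rho(x,y)\le r$. Let $S(B)$ count the points of $S$ in $B$, with multiplicity. Define $\rho_{as}$ like $d_{as}$, with $\rho$ as the ground distance.

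**Lemma 12.** *If $|S|\le|T|$, then $\rho_{as}(S,T)=\int_0^\infty\sum_{B\in\Pi_r}[S(B)-T(B)]_+\,dr$.*

*Proof.* The cost of an injection is the integral over $r$ of the number of matched pairs at distance greater than $r$. That number is at least the integrand.

For equality, repeatedly match a closest pair consisting of an unmatched point of $S$ and an unmatched point of $T$. Consider the moment when no such pair at distance at most $r$ remains. All matches so far lie inside classes of $\Pi_r$, and each class has exhausted its points of $S$ or its points of $T$. Exactly $\sum_B[S(B)-T(B)]_+$ points of $S$ remain, and they are later matched at distance greater than $r$. ∎

Fix $D>u(V)$. Let $R=\operatorname{diam}V$, and let $V_0=\{v_1,v_2,\dots\}$ be a finite or countable dense subset. On $\{v_1,\dots,v_n\}$, take a random ultrametric as in Definition 4. Truncate it at $R$, which preserves its properties, and extend it by zero to the other pairs of $V_0$.

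These laws live on the compact metrizable space $[0,R]^{V_0\times V_0}$, so a subsequence converges weakly. Symmetry, vanishing on the diagonal, the ultrametric inequality and domination are closed conditions on finitely many coordinates at a time. The coordinates are bounded and continuous. The limit is therefore a random ultrametric $\rho\le R$ on $V_0$ with $\rho(x,y)\ge|xy|$ and $\mathbb E\rho(x,y)\le D|xy|$.

Let $w=(\rho,r,i)$, with Lebesgue measure on $r\in(0,R)$ and counting measure on $i$. For $x\in V_0$, set $\phi(x,w)=1$ if $i$ is the least index with $\rho(x,v_i)\le r$, and $\phi(x,w)=0$ otherwise. Then $\|\phi(x,\cdot)\|_{L_1}=R$. By Lemma 12, the function $F(S,w)=\sum_{x\in S}\phi(x,w)$ satisfies
$$G_F(S,T)=\mathbb E\,\rho_{as}(S,T)$$
for multisets in $V_0$. This is at least $d_{as}(S,T)$ by domination. Evaluating $\rho$ on an injection that is optimal for $d_{as}$ shows that it is at most $D\,d_{as}(S,T)$.

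In particular, $x\mapsto\phi(x,\cdot)$ is $2D$-Lipschitz into the nonnegative cone of $L_1$. Extend it to $V$ by continuity, and choose a nonnegative representative for each $x$. The resulting sum is monotone for every $w$. Both $G_F$ and $d_{as}$ are continuous in the points of $S$ and $T$, so (1) holds on all of $V$. ∎

### B.2 Proof of Theorem 5, part 2

Let $U$ be finite, with at least two points and diameter $R$. Put $r_j=4^{j-J}R$ for $0\le j\le J$, where $J$ is so large that $r_0$ is below the least distance between distinct points of $U$. In B.2 and B.3, $\|\cdot\|$ is the $\ell_1$ norm.

**Lemma 13 (Rounding).** *For $0\le j<J$ and $x\in U$, let $P_j(x)$ be a probability vector on a finite set of labels. Suppose that $|xy|\le r_j$ whenever the supports of $P_j(x)$ and $P_j(y)$ meet. Then there is a random ultrametric with $\rho(x,y)\ge|xy|$ and*
$$\mathbb E\,\rho(x,y)\le4\sum_{j<J}r_j\,\|P_j(x)-P_j(y)\| .$$

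*Proof.* For each $j$, draw an i.i.d. sequence of pairs $(A,t)$, where $A$ is a uniform label and $t$ is independent and uniform in $[0,1]$. Give $x$ the label of the first pair with $t<P_j(x)[A]$. Two points receive the same label if the first pair accepted by either is accepted by both. Their labels therefore differ with probability at most
$$\frac{\|P_j(x)-P_j(y)\|}{\sum_A\max\{P_j(x)[A],P_j(y)[A]\}}\le\|P_j(x)-P_j(y)\| .$$

Let $\rho(x,y)$ be the largest $r_{j+1}$ such that the labels of $x$ and $y$ differ at level $j$, or $0$ if they never differ. This is a maximum of functions that satisfy the ultrametric inequality, so it satisfies that inequality too. For $x\ne y$, choose $j$ with $r_j<|xy|\le r_{j+1}$. The labels at level $j$ differ, so $\rho(x,y)\ge|xy|$. Bounding the maximum by the sum gives the estimate on the expectation. ∎

For $\tau>0$ and a nonnegative vector $f$ with $\|f\|\ge\tau$, define
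$$\hat f=\frac f{\|f\|},\qquad\Phi_\tau(f)=\Big(1-\sqrt{\tau/\|f\|}\Big)f .$$

**Lemma 14 (Contraction).** *If $f,g\ge0$ and $\|f\|,\|g\|\ge\tau$, then*
$$\|\Phi_\tau(f)-\Phi_\tau(g)\|+\frac\tau4\,\|\hat f-\hat g\|\le\|f-g\| .$$

*Proof.* Put $h=g-f$ and $f_t=f+th$ for $t\in[0,1]$. Since $f_t\ge0$, the norm $N=\|f_t\|$ is affine in $t$, with $N\ge\tau$ and $|N'|\le\|h\|$. Let $\eta=\sqrt{\tau/N}\le1$. Then
$$\frac d{dt}\Phi_\tau(f_t)=(1-\eta)h+\frac\eta2N'\hat f_t,\qquad\frac d{dt}\hat f_t=\frac{h-N'\hat f_t}{N}.$$
The first derivative has norm at most $(1-\eta/2)\|h\|$. The norm of the second, multiplied by $\tau/4$, is at most $(\eta^2/2)\|h\|\le(\eta/2)\|h\|$. Add the two bounds and integrate over $t$. ∎

Now let $F$ have distortion $D$ on $\mathcal P_{\le k}(V)$, and let $|U|\le k+1$. Write $F_x=F(\{x\},w)$.

**Step 1: a weighted family of sets.** For nonempty $A\subsetneq U$, let
$$\mu_A=\mathbb E_w\operatorname{Leb}\big\{t\in\mathbb R:\{x\in U:F_x>t\}=A\big\}.$$
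For $x\in U$ and nonempty $T\subseteq U\setminus\{x\}$, the superlevel set contains $x$ and avoids $T$ exactly when $\max_{y\in T}F_y\le t<F_x$. Hence
$$\sum_{A\ni x,\ A\cap T=\emptyset}\mu_A=\mathbb E_w\big[F_x-\max_{y\in T}F_y\big]_+ . \tag{4}$$
For $T=\{y\}$ this is at most $D|xy|$. All weights are therefore finite, and the sets that contain exactly one of $x,y$ have total weight at most $2D|xy|$.

For $0\le j<J$, let $a_j(x)$ be the vector with entry $\mu_A$ at each $A\ni x$ such that $r_{j-1}<\operatorname{diam}A\le r_j$, and with zeros elsewhere. For $j=0$ the lower restriction is dropped. Each set belongs to at most one level, so
$$\sum_{j<J}\|a_j(x)-a_j(y)\|\le2D|xy| . \tag{5}$$

Let $m_j(x)=\sum_{i\le j}\|a_i(x)\|$, and take $T=\{y\in U:|xy|>r_j/2\}$. This set has at most $k$ elements, and it is nonempty because $r_j<R$. Every set that avoids $T$ has diameter at most $r_j$. By (4), monotonicity and (1),
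$$m_j(x)\ge G_F(\{x\},T)\ge d_{as}(\{x\},T)\ge r_j/2 . \tag{6}$$

**Step 2: the stock never runs out.** Put $\tau_j=r_j/8$, and define
$$f_0(x)=a_0(x),\qquad f_j(x)=\Phi_{\tau_{j-1}}\big(f_{j-1}(x)\big)+a_j(x)\quad(1\le j<J).$$
We drop $x$ from the notation and show by induction that $m_j/2\le\|f_j\|\le m_j$. Since $m_j\ge4\tau_j$ by (6), this also shows that the recursion is well defined and stays nonnegative.

Applying $\Phi_\tau$ lowers the norm of $f$ by $\sqrt{\tau\|f\|}$. If the claim holds below $j$, then
$$m_j\ \ge\ \|f_j\|=m_j-\sum_{i<j}\sqrt{\tau_i\|f_i\|}\ \ge\ m_j-\sqrt{m_j}\sum_{i<j}\sqrt{\tau_i}\ \ge\ m_j-\sqrt{m_j\tau_j}\ \ge\ \frac{m_j}2 .$$
Here we used $\sqrt{\tau_i}=2^{i-j}\sqrt{\tau_j}$.

**Step 3: the costs telescope.** Let $P_j(x)=f_j(x)/\|f_j(x)\|$. It is supported on sets that contain $x$ and have diameter at most $r_j$, so Lemma 13 applies.

Fix $x$ and $y$. Put $e_j=\|\Phi_{\tau_j}(f_j(x))-\Phi_{\tau_j}(f_j(y))\|$ and $e_{-1}=0$. Lemma 14 and the recursion give
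$$e_j+\frac{r_j}{32}\|P_j(x)-P_j(y)\|\le\|f_j(x)-f_j(y)\|\le e_{j-1}+\|a_j(x)-a_j(y)\| .$$
Summing over $j$ and using (5),
$$\sum_{j<J}r_j\|P_j(x)-P_j(y)\|\le64D|xy| .$$
Lemma 13 now gives $u(U)\le256D$. ∎

### B.3 Proofs of Theorem 8 and Corollary 9

**Lemma 15 (Splitting a sequence).** *Let $\ell$ be a metric on $V$, let $q\ge2$, and put $p=q/(q-1)$. Suppose that every sequence $x_0,\dots,x_n$ with $x_0\ne x_n$ has an index $1\le i\le n$ with*
$$\ell(x_0,x_{i-1})+2\,\ell(x_{i-1},x_i)+\ell(x_i,x_n)\ge3^{1/q}\,\ell(x_0,x_n). \tag{7}$$
*Then every sequence satisfies $\ell(x_0,x_n)^p\le2^p\sum_i\ell(x_{i-1},x_i)^p$.*

*Proof.* We use induction on $n$. The case $x_0=x_n$, which includes $n=0$, is trivial. Otherwise, (7) and Hölder's inequality give
$$\ell(x_0,x_n)^p\le\ell(x_0,x_{i-1})^p+2^p\ell(x_{i-1},x_i)^p+\ell(x_i,x_n)^p .$$
Apply the induction hypothesis to the first and last terms. ∎

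**Lower bound in Theorem 8.** Let $F$ have distortion $D\ge1$ on $\mathcal P_{\le2}(V)$. The metric $\ell(x,y)=|xy|+\delta(x,y)/(2D)$ lies between $|xy|$ and $2|xy|$. Lemma 2 and (1) give
$$\ell(y,x)+\ell(x,z)-\ell(y,z)\ge\frac{\min\{|xy|,|xz|\}}D\ge\frac{\min\{\ell(x,y),\ell(x,z)\}}{2D}. \tag{8}$$

Take a sequence with $L=\ell(x_0,x_n)>0$. Let $i$ be the first index with $\ell(x_0,x_i)\ge L/2$.

- If $\ell(x_{i-1},x_i)\ge L/4$, the left side of (7) is at least $5L/4$ by the triangle inequality.
- Otherwise, $x_{i-1}$ is at $\ell$-distance at least $L/4$ from both $x_0$ and $x_n$. By (8) with $x=x_{i-1}$, the left side of (7) is at least $(1+\frac1{8D})L$.

By convexity, $3^{t/10}\le1+t/8$ on $[0,1]$. Thus (7) holds with $q=10D$. Lemma 15 and the bounds $|xy|\le\ell(x,y)\le2|xy|$ give (2), so $s(V)\le10D$. ∎

**Upper bound in Theorem 8.** Suppose that (2) holds for some $q\ge2$, so that $1<p\le2$. By Theorem 5, it suffices to show $u(U)=O(q\log\lambda)$ for every finite $U\subseteq V$.

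Let $\nu(x,y)$ be the infimum of $\sum_i|x_{i-1}x_i|^p$ over all sequences from $x$ to $y$. It is a metric, and $(|xy|/4)^p\le\nu(x,y)\le|xy|^p$.

Fix a scale $r=r_j$ as in B.2. Let $\mathcal N\subseteq U$ be a maximal set with pairwise distances at least $r/16$. Put $t=(r/8)^p$ and $\beta=2\ln(\lambda^5+1)$. For $v\in\mathcal N$, define
$$g_v(x)=e^{\beta[1-\nu(x,v)/t]_+}-1,\qquad Z(x)=\sum_vg_v(x),\qquad P_j(x)[v]=\frac{g_v(x)}{Z(x)} .$$

If $g_v(x)>0$, then $|xv|<r/2$. This gives the support condition of Lemma 13. A ball of radius $r/2$ is covered by $\lambda^5$ balls of radius $r/64$, so at most $\lambda^5$ of the numbers $g_v(x)$ are positive. By maximality, some $v$ has $|xv|<r/16$, and hence $\nu(x,v)\le t/2$. Therefore $Z(x)\ge\lambda^5$.

The inequality $e^\alpha-e^\gamma\le e^\alpha(\alpha-\gamma)$ yields
$$\sum_v[g_v(x)-g_v(y)]_+\le\frac{\beta\,\nu(x,y)}t\sum_{v:\,g_v(x)>0}\big(g_v(x)+1\big)\le\frac{2\beta\,\nu(x,y)}t\,Z(x).$$
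By symmetry, assume $Z(x)\ge Z(y)$. Then
$$\|P_j(x)-P_j(y)\|=2\sum_v\Big[\frac{g_v(x)}{Z(x)}-\frac{g_v(y)}{Z(y)}\Big]_+\le\frac{4\beta\,\nu(x,y)}t\le256\,\beta\Big(\frac{|xy|}{r_j}\Big)^p .$$

Use this bound when $r_j>|xy|$, and the trivial bound 2 otherwise. We obtain
$$\sum_jr_j\|P_j(x)-P_j(y)\|\le\frac83|xy|+\frac{256\,\beta\,|xy|}{1-4^{-(p-1)}}=O(q\log\lambda)\,|xy|,$$
because $p-1=1/(q-1)$. Lemma 13 completes the proof. ∎

**Proof of Corollary 9.** Subsets of $\mathbb R^d$ are doubling. By Theorems 5 and 8, each of conditions 1 and 2 is equivalent to $s(V)<\infty$.

Suppose that condition 3 fails. For every $n$, there are $x\ne y$ in $V$ such that all of $[x,y]$ lies within $|xy|/n$ of $V$. Divide the segment into $n$ equal parts, and move each division point to a nearest point of $V$. All steps then have length at most $3|xy|/n$. Inequality (2) would give $1\le12\,n^{-1/q}$, which is false for large $n$. Hence $s(V)=\infty$.

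Suppose that condition 3 holds, with $\varepsilon\le1$. Take a sequence with $L=|x_0x_n|>0$, and a point $h\in[x_0,x_n]$ at distance at least $\varepsilon L$ from $V$. The polygonal path through the sequence meets the hyperplane through $h$ orthogonal to $[x_0,x_n]$. Say it does so at $z\in[x_{i-1},x_i]$. We check (7) for the Euclidean metric.

- If $|x_{i-1}x_i|\ge\varepsilon L/2$, the left side is at least $(1+\varepsilon/2)L\ge\sqrt{1+\varepsilon^2}\,L$.
- Otherwise, $|zh|\ge\varepsilon L/2$. The left side is then at least $|x_0z|+|zx_n|\ge\sqrt{L^2+4|zh|^2}\ge\sqrt{1+\varepsilon^2}\,L$.

Choose $q\ge2$ with $3^{1/q}\le\sqrt{1+\varepsilon^2}$. Lemma 15 gives $s(V)\le q$. ∎

### B.4 Proofs of Theorem 10 and Corollary 11

Condition 3 implies condition 1, because the model (3) is monotone.

**Condition 1 implies condition 2.** Suppose that $\kappa\,\omega(d_{as})\le G_F\le D\,d_{as}$. Take a curve in $V$ of finite length $\Lambda$, from a point $x_0$ to a point at distance $h>0$ from $x_0$. For $t\in[0,h]$, let $x_t$ be the first point of the curve at distance $t$ from $x_0$. These points occur in order along the curve, and $|x_tx_{t'}|\ge|t-t'|$.

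Let $L_j$ be the $\delta$-length of the sequence $(x_{ih2^{-j}})_{0\le i\le2^j}$. Then $L_j\le2D\Lambda$. Passing from $L_{j-1}$ to $L_j$ inserts $2^{j-1}$ points, each at distance at least $h2^{-j}$ from both of its neighbors. By Lemma 2,
$$L_j-L_{j-1}\ge\kappa\,2^j\,\omega(h2^{-j}).$$
Hence $\sum_j2^j\omega(h2^{-j})<\infty$. The integral of $\omega(t)/t^2$ over $[h2^{-j-1},h2^{-j}]$ is at most $2^j\omega(h2^{-j})/h$, so condition 2 follows.

**Condition 2 implies condition 3.** Let $V$ lie in the ball of radius $R$ about the origin, and let $\sigma$ be supported in $[-\gamma,\gamma]$. Put
$$M=R+\gamma,\qquad K=\max\{8\gamma k^4\sqrt d,\ 2kR\}.$$
Give $c$ the density $\omega(2Kc)/(Zc^2)$ on $(0,1]$. The normalizing constant $Z$ is finite by condition 2. Every function $b\mapsto\sigma((a^\top x+b)/c)$ is supported in $[-M,M]$.

*Upper bound.* For all $a$ and $c$,
$$\int_{\mathbb R}\Big|\sigma\Big(\frac{a^\top x+b}c\Big)-\sigma\Big(\frac{a^\top y+b}c\Big)\Big|\,db\le\|\sigma'\|_{L_1}\,|xy| .$$
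Sum this over an optimal injection, and discard the unmatched terms of $F(T)$, which are nonnegative. This gives $G_F\le\|\sigma'\|_{L_1}\,d_{as}/(2M)$.

*Lower bound.* Let $\Delta=d_{as}(S,T)>0$, and note that $\Delta\le2kR\le K$. For a unit vector $v$ and $0<\theta\le1$, we have the standard estimate $\mathbb P(|a^\top v|<\theta)\le\theta\sqrt d$. Take $\theta=1/(2k^2\sqrt d)$. By a union bound, with probability at least $1/2$,
$$|a^\top(x-y)|\ge\theta\,|xy|\qquad\text{for all }x\in S,\ y\in T .$$

Fix such an $a$, and put $g=\theta\Delta/(2k^2)$. Sort the projections of the points of $S$ and $T$, and split them into clusters at every gap larger than $g$. Each cluster has diameter at most $(2k-1)g$.

Suppose that every cluster held at least as many points of $T$ as of $S$. Matching inside the clusters would then cost at most $k(2k-1)g/\theta<\Delta$ in $\mathbb R^d$, which is impossible. So some cluster holds more points of $S$ than of $T$.

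If $c\le\Delta/K$, then $2\gamma c\le g$. As functions of $b$, hats from different clusters then have disjoint supports. Each hat has integral $c\|\sigma\|_{L_1}$. The integral of $F(S)-F(T)$ over the union of the supports in the chosen cluster is therefore at least $c\|\sigma\|_{L_1}$. Averaging over $a$, $b$ and $c$ gives
$$G_F(S,T)\ge\frac{\|\sigma\|_{L_1}}{4MZ}\int_{\Delta/(2K)}^{\Delta/K}\frac{\omega(2Kc)}c\,dc\ge\frac{\|\sigma\|_{L_1}\ln2}{4MZ}\,\omega(\Delta).$$
This proves Theorem 10. ∎

**Proof of Corollary 11.** For $\omega(t)=t^{1+\varepsilon}$, the density above is $\varepsilon c^{\varepsilon-1}$, which is the density of $\xi^{1/\varepsilon}$. Hence $G_F\ge\kappa\,d_{as}^{1+\varepsilon}$ for some $\kappa>0$. Since $0\le F\le k\max\sigma$, a single coordinate satisfies $F(S)>F(T)$ with probability at least $\kappa\,d_{as}(S,T)^{1+\varepsilon}/(k\max\sigma)$. Independence of the $m$ coordinates gives the claim. ∎
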